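# Generalized Shrinkage with Exact Risk Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hansen's generalized shrinkage estimator has smaller asymptotic risk than the unrestricted estimator at parameters local to a nonlinear restriction of dimension $r\ge3$. This paper replaces the limit comparison by an exact one. We construct a closed-form estimator with the same local limit distribution. Once the sample size passes a threshold, its actual risk is strictly below that of the unrestricted estimator at every distribution in the model. The threshold is not explicit.

The loss is inverse-variance weighted squared error. We assume a uniform central limit theorem with variance bounded above and below, at least four moments, a convergence rate for the variance estimator, an expansion for the restricted estimator, and a bound on the bias. These conditions cover smooth criterion-based estimators on compact parameter sets, and heteroskedastic fixed-design least squares on the whole parameter space.

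The original estimator lacks this property. With Gaussian data and the restricted maximum likelihood estimator, it fails whenever the restricted space is not affine.

Our bias condition has a sharp constant. Given a root-$n$ variance estimator and $r+1$ moments, a bias of at most $a(|\theta|)\log n/n$ is tolerated if $\int_0^\infty a<(r-2)/2$. If $\int_0^\infty a>(r-2)/2$, there is a model in which no estimator combines exact dominance with the local shrinkage gain.

## 1 Introduction

Let $\hat\theta_n$ be an asymptotically normal estimator of $\theta\in\mathbb R^k$ with variance estimator $\hat V_n$. Let $\tilde\theta_n$ be an estimator that imposes $r\ge3$ restrictions $h(\theta)=0$. The generalized shrinkage estimator of Hansen (2008) is

$$
\hat\theta_n^*=\hat\theta_n-\Big(\frac{r-2}{D_n}\Big)_1(\hat\theta_n-\tilde\theta_n),\qquad D_n=n(\hat\theta_n-\tilde\theta_n)'\hat V_n^{-1}(\hat\theta_n-\tilde\theta_n),\tag{1}
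$$

where $(x)_1$ trims $x$ to $[0,1]$ and $(\infty)_1=1$. His Theorem 1 shows that along sequences $\theta=\theta_0+n^{-1/2}\delta$ with $h(\theta_0)=0$, the limiting risk of $\hat\theta^*_n$ is below that of $\hat\theta_n$.

That theorem does not say that $\hat\theta_n^*$ dominates $\hat\theta_n$ at any sample size, however large. Away from the restriction the two limiting risks coincide. The sign of the actual difference then depends on curvature, bias and variance estimation, all of which vanish from the limit.

This paper recovers Stein's original conclusion, a strict inequality between actual risks throughout the model. First, we modify (1) without changing its local limit distribution, and prove exact dominance for all large $n$ under uniformity, moment and bias conditions. The restriction may be nonlinear and the model nonparametric. No Edgeworth expansion is assumed, and the bias is not estimated. Second, we show that a modification is needed: in the Gaussian model, (1) based on the restricted MLE fails for every non-affine restricted space. Third, we find the sharp amount of bias that is compatible with both exact dominance and the local gain.

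The closest earlier results are asymptotic. Hansen (2016) develops (1) for parametric models under a trimmed asymptotic risk. Cheng, Liao and Shi (2019) make the comparison uniform for averaging GMM estimators. They show that the largest truncated risk difference is asymptotically zero, which leaves room for a positive difference at every $n$. Wang and Lin (2026) obtain exact guarantees under normality and asymptotic ones otherwise. These papers allow general weight matrices, which we do not treat.

Exact results have needed more structure. Non-Gaussian location models are studied by James and Stein (1961), Brown (1966), Shinozaki (1984) and Fathi, Goldstein, Reinert and Saumard (2022). Curved targets in the Gaussian model are studied by Takemura and Kuriki (1999) and Kuriki and Takemura (2000).

Several of our tools are borrowed. The ridge term below adapts the estimator of Stein (1956). Decreasing shrinkage functions appear in Efron and Morris (1976). Reducing a risk comparison to a differential inequality follows Brown (1979), and our lower bound uses an energy argument in the manner of Brown (1971). The effect of non-unique projections on Stein's identity was analyzed by N. R. Hansen and Sokol (2014) and Janson, Fithian and Hastie (2015).

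Section 2 gives the assumptions and the estimator, and Section 3 the main theorem. Section 4 shows that (1) fails, and Section 5 that the bias condition is sharp. Sections 6 and 7 treat criterion-based estimators and least squares. Proofs are in the Appendix.

## 2 Tapered Shrinkage Estimator

For each $n$ let $\mathcal P_n$ be a set of distributions for the sample. Each $P\in\mathcal P_n$ determines a parameter $\theta\in\mathbb R^k$, a positive definite $k\times k$ matrix $V$, and a $k\times r$ matrix $L$. We suppress their dependence on $P$. A *sequence* means any choice of sample sizes $n\to\infty$ and of distributions $P\in\mathcal P_n$, so a statement about every sequence is a uniform statement. We write $|\cdot|$ for the Euclidean and operator norms, and set

$$
\Theta_0=\{\theta:h(\theta)=0\},\qquad \xi=\sqrt n(\hat\theta_n-\theta).
$$

**Assumption 1** *The function $h:\mathbb R^k\to\mathbb R^r$, $3\le r\le k$, has a bounded and uniformly continuous derivative $H(\theta)=\frac{\partial}{\partial\theta}h(\theta)'$.*

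If the parameter set is bounded, any continuously differentiable $h$ qualifies after a change outside a large ball.

**Assumption 2** *There are $q\ge4$ and $\nu\in(0,1/2]$ such that along every sequence:*

1. *$V$, $V^{-1}$ and $L$ are bounded, $V^{-1/2}\xi\to_d N(0,I_k)$, and $E|\xi|^q=O(1)$.*
2. *$\hat V_n>0$ and $E|n^{\nu}(\hat V_n-V)|^q=O(1)$.*
3. *If $\sqrt n\,|h(\theta)|=o(n^\nu)$, then $H(\theta)'L\to I_r$, and $\rho=\sqrt n\,\big(\hat\theta_n-\tilde\theta_n-Lh(\hat\theta_n)\big)$ satisfies $\rho\to_p0$ and $E|\rho|^q=O(1)$.*

This is a uniform version, with moments, of Assumption 2 in Hansen (2008), where $L=GH(H'GH)^{-1}$ for a symmetric matrix $G$. The restricted estimator need not be efficient. Part 3 applies only in a shrinking neighborhood of the restriction, and elsewhere $\tilde\theta_n$ may behave arbitrarily.

**Assumption 3** *There is a nonincreasing $a:[0,\infty)\to(0,\infty)$, with $\log a$ Lipschitz, such that*

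$$
\alpha=\int_0^\infty a(t)\,dt<\nu\min(r,q-1)-1\tag{2}
$$

*and, for all large $n$ and all $P\in\mathcal P_n$,*

$$
\big|V^{-1}E(\hat\theta_n-\theta)\big|\le a(|\theta|)\,\frac{\log n}{n}.\tag{3}
$$

Condition (3) holds for every such $a$ in two leading cases. One is an unbiased estimator, with $\theta$ free in $\mathbb R^k$. The other is the usual bias of order $1/n$, with $\theta$ in a bounded set. The right side of (2) is positive whenever $\nu>1/3$, so variance estimators slower than root-$n$ are allowed.

Put $A(t)=\int_0^ta$. By (2) we can choose constants with

$$
0<s<\min(r-2,q-3),\qquad 0<\kappa<\nu,\qquad\lambda>1,\qquad\lambda\alpha<c<\kappa(s+2)-1.\tag{4}
$$

For $n\ge3$ define

$$
w_n(d)=\Big(\frac{r-2}{d}\Big)_1u_n(d),\qquad u_n(d)=\frac1{1+d^{s/2}/\log n},\qquad \chi_n=\big(2-n^{1/2-\kappa}|h(\hat\theta_n)|\big)_1,
$$

$$
\omega_n(x)=\frac1{1+|x|^2/\log n},\qquad \varphi_n(t)=\frac{n^{\lambda A(t)-c}}{1+t^2}.
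$$

The *tapered shrinkage estimator* is

$$
\hat\theta_n^\circ=\hat\theta_n-\omega_n(\hat\theta_n)\,\chi_n\,w_n(D_n)\,(\hat\theta_n-\tilde\theta_n)-\frac1n\varphi_n(|\hat\theta_n|)\,\hat\theta_n.\tag{5}
$$

Like (1), it is computed from $\hat\theta_n$, $\tilde\theta_n$ and $\hat V_n$. When $\nu=1/2$, the single choice

$$
s=0.9,\qquad\kappa=0.45,\qquad\lambda=2,\qquad c=0.3,\qquad a(t)=0.1e^{-t}\tag{6}
$$

works in both leading cases. It requires no knowledge of the moment bounds, the bias or the size of the parameter set.

Each factor in (5) has one job. The taper $u_n$ makes the shrinkage decay faster than in (1) while still reducing risk. The cutoff $\chi_n$ turns shrinkage off before curvature, bias or variance estimation can matter. This has a cost, which the taper holds to about $n^{-\kappa(s+2)}$. The final ridge term gains at least $n^{-1-c}$ on bounded sets, and so pays that cost. Its coefficient $n^{\lambda A(t)-c}$ grows just fast enough to offset the bias. The factor $\omega_n$ keeps cost and gain comparable as $|\theta|\to\infty$.

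## 3 Exact Risk and Asymptotic Distribution

The exact risk of an estimator $\bar\theta_n$ is

$$
R_n(\bar\theta_n,P)=n\,E_P\big[(\bar\theta_n-\theta)'V^{-1}(\bar\theta_n-\theta)\big].
$$

The loss is not trimmed and no limit is taken.

**Theorem 1** *Under Assumptions 1–3 and (4), there is an $n_0$ such that for every $n\ge n_0$ and every $P\in\mathcal P_n$,*

$$
R_n(\hat\theta_n^\circ,P)\le R_n(\hat\theta_n,P)-\frac{n^{-1-c}}{1+|\theta|^2}.\tag{7}
$$

*Along any sequence with $\theta=\theta_0+n^{-1/2}\delta$, $h(\theta_0)=0$, $V\to V_0$ and $L\to L_0$,*

$$
\sqrt n(\hat\theta_n^\circ-\hat\theta_n^*)\to_p0,\tag{8}
$$

$$
R_n(\hat\theta_n,P)\to k,\qquad R_n(\hat\theta_n^\circ,P)\to k-E\,g(Y_0'V_0^{-1}Y_0)<k.\tag{9}
$$

*Here $Y_0=L_0H(\theta_0)'(Z+\delta)$, $Z\sim N(0,V_0)$, and*

$$
g(d)=\frac{(r-2)^2}{d}\,1(d\ge r-2)+(2r-d)\,1(d<r-2).
$$

The new conclusion is (7). One threshold $n_0$ serves the whole model, whether the restriction is true, nearly true or far from true. Taking suprema in (7) gives the uniform asymptotic bound of the kind studied by Cheng, Liao and Shi (2019), here without truncating the loss.

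Statements (8) and (9) show that exact dominance costs nothing in the local limit. With $L_0=GH(H'GH)^{-1}$, (9) is the risk formula in Hansen's Theorem 1. The equivalence (8) needs only his Assumptions 1 and 2, so the limit distribution is retained even where our stronger conditions fail.

The theorem has limits. Since the central limit theorem is assumed without a rate, $n_0$ is not explicit, and it may be very large. It depends on $\{\mathcal P_n\}$, and in particular on the bounds for $V$ and $V^{-1}$. The gain guaranteed by (7) is small, and the gains of order one are those in (9).

## 4 Failure of Untapered Shrinkage

We now ask whether (1) itself satisfies an exact inequality. Consider the most favorable case, in which $\hat\theta_n\sim N(\theta,I_k/n)$, $\hat V_n=V=I_k$, and $\tilde\theta_n$ is the restricted MLE, a nearest point of $\Theta_0$ to $\hat\theta_n$.

**Theorem 2** *In this model, let $h$ be continuously differentiable, with $\Theta_0$ nonempty and $\operatorname{rank}H=r\ge3$ on $\Theta_0$. Fix $\theta$ at distance $d_0>0$ from $\Theta_0$, and let $\mathcal N$ be its set of nearest points in $\Theta_0$. Then, with $Z\sim N(0,I_k)$,*

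$$
\sqrt n\,\big(R_n(\hat\theta_n^*,P)-k\big)\to\frac{2(r-2)}{d_0^2}\,E\max_{y\in\mathcal N}Z'y.\tag{10}
$$

*Unless $\Theta_0$ is an affine subspace, this limit is strictly positive for some $\theta$.*

Thus every non-affine restricted space has a fixed parameter at which (1) is worse than $\hat\theta_n$ for all large $n$. The excess is of order $n^{-1/2}$, larger than the order $n^{-1}$ of the James–Stein gain at a fixed alternative.

## 5 Robustness to Bias

When $\nu=1/2$ and $q\ge r+1$, condition (2) reads

$$
\int_0^\infty a(t)\,dt<\frac{r-2}{2}.\tag{11}
$$

No estimator can improve on this constant. Let $h(\theta)$ be the last $r$ coordinates of $\theta$, and let the data consist of

$$
\hat\theta_n\sim N(\theta+b,\,I_k/n)\tag{12}
$$

with unknown bias $b$. Take $\hat V_n=V=I_k$ and let $\tilde\theta_n$ be the projection of $\hat\theta_n$ on $\Theta_0$. If $\sqrt n\,b\to0$ uniformly, Assumptions 1 and 2 hold with $\nu=1/2$ and every $q$.

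**Theorem 3** *Consider model (12).*

1. *Let $a$ be positive and nonincreasing, with $\log a$ Lipschitz and $\int_0^{R_0}a>(r-2)/2$ for some $R_0<\infty$. Let $\mathcal P_n$ be given by $|\theta|\le R_0$ and $|b|\le a(|\theta|)\log n/n$. Suppose $R_n(\bar\theta_n,P)\le R_n(\hat\theta_n,P)$ for all $P\in\mathcal P_n$ and all large $n$. Then there is an $\varepsilon>0$ with the following property. For each $\delta$ and almost every $\theta_0\in\Theta_0$ with $|\theta_0|\le\varepsilon$, along $\theta=\theta_0+n^{-1/2}\delta$ and $b=0$,*
$$
\liminf_{n}\,nE|\bar\theta_n-\hat\theta_n|^2=0\qquad\text{and}\qquad\limsup_nR_n(\bar\theta_n,P)=k.
$$
*If $r=k$, this holds at $\theta_0=0$.*
2. *Let $\mathcal P_n$ be given by $\theta\in\mathbb R^k$ and $|b|\le\beta/n$, with $\beta>0$. For any $n$, an estimator whose risk nowhere exceeds that of $\hat\theta_n$ equals $\hat\theta_n$ almost surely.*

Part 1 says that above the threshold (11), conclusions (7) and (9) are incompatible. For example, let the bias be at most $\beta\log n/n$ on a ball of radius $R_0$ about the origin. Taking $a(t)=\beta\exp(-K\max(t-R_0,0))$ with $K$ large, we see that both conclusions can be had if $\beta R_0<(r-2)/2$. They cannot if $\beta R_0>(r-2)/2$. We do not settle the case of equality.

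Part 2 explains why (3) must decay when the parameter set is unbounded.

## 6 Criterion-Based Estimation

Let $\hat\theta_n$ and $\tilde\theta_n$ be measurable minimizers of a twice continuously differentiable criterion $Q_n$ over $B$ and over $B\cap\Theta_0\ne\emptyset$, where $B$ is closed and convex. Let $Q$ be a nonrandom population criterion, depending on $P$, and put

$$
M=\nabla^2Q(\theta),\qquad \eta_n=\max_{j=1,2}\,\sup_{x\in B}\big|\nabla^j(Q_n-Q)(x)\big|.
$$

**Assumption 4** *With constants that do not depend on $n$ or $P$:*

1. *$\theta$ lies in a fixed compact subset of the interior of $B$. $H$ is Lipschitz and has rank $r$ on $B\cap\Theta_0$.*
2. *$Q(x)-Q(\theta)\ge c_0|x-\theta|^2$ on $B$ for some $c_0>0$, and $\nabla^2Q$ is bounded and Lipschitz on $B$.*
3. *$E(\sqrt n\,\eta_n)^q\le C$ for some $q\ge4$, and $|E\nabla Q_n(\theta)|\le C/n$.*
4. *Along every sequence, $\Omega^{-1/2}\sqrt n\,\nabla Q_n(\theta)\to_dN(0,I_k)$, where $\Omega$ and $\Omega^{-1}$ are bounded.*

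Part 3 holds for maximum likelihood and nonlinear least squares in the usual setting. Suppose $B$ is compact, $Q_n$ is an average of independent terms, and $Q=EQ_n$. If the terms have $k+2$ continuous derivatives with uniformly bounded $q$-th moments, the bound on $\eta_n$ follows from the Sobolev and Marcinkiewicz–Zygmund inequalities, and $E\nabla Q_n(\theta)=0$. The allowance $C/n$ is included for GMM.

**Theorem 4** *Let Assumptions 1 and 4 hold. Let $\hat V_n$ satisfy Assumption 2.2 with $V=M^{-1}\Omega M^{-1}$ and $\nu\min(r,q-1)>1$. Then Assumption 2 holds, and (3) holds for every positive nonincreasing $a$. Hence Theorem 1 applies.*

The Gaussian model of Section 4 is the case $B=\mathbb R^k$, $Q_n(x)=|x-\hat\theta_n|^2/2$. So when Assumption 1 holds and $H$ is Lipschitz, (5) removes the failure in Theorem 2 on any compact parameter set.

## 7 Least-Squares Estimation

Consider $y_i=x_i'\theta+e_i$ with nonrandom regressors, and put $M_n=n^{-1}\sum x_ix_i'$. Let $\hat\theta_n$ be least squares and let $V$ be the exact variance of $\xi$. Let $\hat V_n$ be the estimator of White (1980) plus $n^{-1}I_k$, which makes it positive definite. With $\hat H=H(\hat\theta_n)$, take

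$$
\tilde\theta_n=\hat\theta_n-M_n^{-1}\hat H(\hat H'M_n^{-1}\hat H)^{-1}h(\hat\theta_n).
$$

This is restricted least squares when $h$ is linear.

**Theorem 5** *Fix $C<\infty$. Let $\mathcal P_n$ contain all models with $\theta\in\mathbb R^k$, $|x_i|\le C$, $M_n\ge I_k/C$, and independent errors satisfying $Ee_i=0$, $Ee_i^2\ge1/C$ and $Ee_i^8\le C$. Let $3\le r\le k$, and let $H$ be bounded and Lipschitz with $H'H\ge I_r/C$ on $\mathbb R^k$. Then Theorem 1 applies with the constants (6).*

Here dominance holds on all of $\mathbb R^k$, and the errors may be skewed, discrete or heteroskedastic. Every restriction $\theta_2=m(\theta_1)$ with $\dim\theta_2\ge3$ is covered, provided $m$ has bounded first and second derivatives.

## 8 Appendix

We write $\ell=\log n$, $W=V^{-1}$, $\Delta=\hat\theta_n-\theta$, $Y=\sqrt n(\hat\theta_n-\tilde\theta_n)$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. The target gain is

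$$
p_n=n^{-1-c}\langle\theta\rangle^{-2}.
$$

Constants $C$ may change from line to line but do not depend on $n$. By (4),

$$
1+c<\kappa(s+2)<\kappa(q-1)<(q-1)/2.\tag{13}
$$

Put $\Phi(x)=\varphi_n(|x|)x$. Then $\sqrt n(\hat\theta_n^\circ-\theta)=\xi-F_1-F_2$, where

$$
F_1=\omega_n(\hat\theta_n)\chi_nw_n(D_n)Y,\qquad F_2=n^{-1/2}\Phi(\hat\theta_n).
$$

Since $|x+y|^2\le\frac32|x|^2+3|y|^2$,

$$
R_n(\hat\theta_n,P)-R_n(\hat\theta_n^\circ,P)\ge I_n+J_n,\tag{14}
$$

where

$$
I_n=2E\xi'WF_1-\tfrac32EF_1'WF_1,\qquad J_n=2E\xi'WF_2-3EF_2'WF_2.
$$

**Lemma 1** *Under the conditions of Theorem 1, along every sequence, $J_n\ge\frac32p_n$ for large $n$.*

**Proof:** Put $\varphi=\varphi_n(|\theta|)$ and $z=\ell|\theta|a(|\theta|)$. The Jacobian of $\Phi$ is

$$
\nabla\Phi(x)=\varphi_n(|x|)\Big[I_k+\lambda\ell\,a(|x|)\frac{xx'}{|x|}-\frac{2xx'}{\langle x\rangle^2}\Big],
$$

with $xx'/|x|=0$ at the origin. As $k\ge3$,

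$$
\operatorname{tr}\nabla\Phi(\theta)\ge\varphi(1+\lambda z),\qquad|\nabla\Phi(\theta)|\le C\varphi(1+z).\tag{15}
$$

Monotonicity of $a$ gives $ta(t)\le\alpha$, and $\lambda\alpha<c$. Hence $|\Phi(x)|\le\langle x\rangle^{-1}$ and $|\nabla\Phi(x)|\le C\ell\langle x\rangle^{-2}$. Use the mean value theorem when $|\Delta|\le\langle\theta\rangle/2$, and $|\Phi|\le1$ otherwise. This gives

$$
|\Phi(\hat\theta_n)-\Phi(\theta)|\le C\ell\,\langle\theta\rangle^{-2}(|\Delta|+|\Delta|^2).\tag{16}
$$

Let $\mathcal E=\{|\Delta|\le\ell^{-2}\}$. For $0\le j\le q$,

$$
E|\Delta|^j1_{\mathcal E^c}\le C\ell^{2q}n^{-q/2}.\tag{17}
$$

The function $\log\varphi_n$ has Lipschitz constant $O(\ell)$. The functions $\log a$, $xx'/|x|$ and $xx'/\langle x\rangle^2$ are Lipschitz. Therefore, uniformly over $|x-\theta|\le\ell^{-2}$,

$$
\varphi_n(|x|)=\varphi\,(1+o(1)),\qquad\nabla\Phi(x)=\nabla\Phi(\theta)+o\big(\varphi(1+z)\big).\tag{18}
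$$

Now write

$$
E\xi'WF_2=(E\Delta)'W\Phi(\theta)+E\Delta'W\big(\Phi(\hat\theta_n)-\Phi(\theta)\big).
$$

By (3) the first term is at least $-\varphi z/n$. Assumption 2.1 gives $E\xi\xi'1_{\mathcal E}-V\to0$, and $\operatorname{tr}(W\nabla\Phi\,V)=\operatorname{tr}\nabla\Phi$. So by (15) and (18), the second term restricted to $\mathcal E$ is at least $(\varphi/n)[1+\lambda z-o(1+z)]$. Restricted to $\mathcal E^c$ it is $o(p_n)$, by (16), (17) and (13).

For the quadratic term, $|\Phi(x)|^2\le n^{\lambda\alpha-c}\varphi_n(|x|)$. On $\mathcal E$ this makes $|\Phi(\hat\theta_n)|^2=o(\varphi)$. On $\mathcal E^c$ use $|\Phi(\hat\theta_n)|^2\le2(1+|\Delta|^2)\langle\theta\rangle^{-2}$ and (17). Thus $EF_2'WF_2=o(\varphi/n)+o(p_n)$.

Altogether

$$
J_n\ge\frac{2\varphi}{n}\big[1+(\lambda-1)z-o(1+z)\big]-o(p_n).
$$

The claim follows because $\lambda>1$ and $\varphi/n\ge p_n$. ∎

**Lemma 2** *Under the conditions of Theorem 1, along every sequence, $\liminf I_n/p_n\ge0$.*

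**Proof:** Put $t=\sqrt n|h(\theta)|$ and $\tau=n^\kappa$. Passing to subsequences, it suffices to treat four cases:

1. $t$ is bounded;
2. $t\to\infty$ and $t\le\tau/2$;
3. $\tau/2<t\le4\tau$;
4. $t>4\tau$.

In Cases 1–3, $t=o(n^\nu)$ and Assumption 2.3 applies. Let

$$
N=1+|\xi|+n^\nu|\hat V_n-V|+|\rho|,
$$

omitting $|\rho|$ in Case 4. Then $EN^q=O(1)$. By Assumption 1, $U=\sqrt n(h(\hat\theta_n)-h(\theta))$ satisfies $|U|\le C|\xi|$ and $U-H(\theta)'\xi\to_p0$.

*A tail bound.* Write $\omega=\omega_n(\theta)$ and $\hat\omega=\omega_n(\hat\theta_n)$. Both are at most one, and since $\ell\ge1$,

$$
\omega\le\ell\langle\theta\rangle^{-2},\qquad\Big|\frac{\hat\omega}{\omega}-1\Big|=\frac{\big||\Delta|^2-2\hat\theta_n'\Delta\big|}{\ell+|\hat\theta_n|^2}\le|\Delta|+|\Delta|^2.\tag{19}
$$

Also $|w_n(D_n)Y|^2\le(r-2)|\hat V_n|\le C(1+n^{-\nu}N)$ and $|\Delta|\le n^{-\nu}N$. It follows that

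$$
\Lambda=\frac{|\xi||F_1|+|F_1|^2}{\omega}\le CN(1+n^{-\nu}N)^3.
$$

For fixed $\varepsilon>0$ and $1\le v\le n^\nu$, using $q\ge4$,

$$
E\,\Lambda1(N>\varepsilon v)\le C_\varepsilon v^{-3}E\,N^41(N>\varepsilon v)\le C_\varepsilon v^{1-q}.\tag{20}
$$

Taking $v=n^\nu$, and noting that $\Lambda\le CN$ when $N\le n^\nu$, we see that $\Lambda$ is uniformly integrable.

*Case 1.* Pass to a subsequence along which $V$, $L$, $H(\theta)$, $\sqrt n\,h(\theta)$ and $\omega$ converge to $V_0$, $L_0$, $H_0$, $h_0$ and $\omega_0\in[0,1]$. Then $H_0'L_0=I_r$. The factors $\chi_n$, $u_n(D_n)$ and $\hat\omega/\omega$ tend to one in probability. Hence $(\xi,F_1/\omega)\to_d(Z,f_0)$, where $Z\sim N(0,V_0)$ and

$$
Y_0=L_0(h_0+H_0'Z),\qquad D_0=Y_0'V_0^{-1}Y_0,\qquad f_0=\Big(\frac{r-2}{D_0}\Big)_1Y_0.
$$

As a function of $Z$, $f_0$ is Lipschitz, so Stein's (1981) identity gives $EZ'V_0^{-1}f_0=E\operatorname{div}f_0$. We have $\operatorname{tr}(L_0H_0')=r$ and $L_0H_0'Y_0=Y_0$. Therefore

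$$
\big(\operatorname{div}f_0,\ f_0'V_0^{-1}f_0\big)=\begin{cases}(r,\ D_0)&\text{if }D_0<r-2,\\[2pt] \big((r-2)^2/D_0,\ (r-2)^2/D_0\big)&\text{if }D_0>r-2.\end{cases}\tag{21}
$$

By uniform integrability,

$$
I_n/\omega\to E\big[2\operatorname{div}f_0-\tfrac32\omega_0f_0'V_0^{-1}f_0\big],
$$

which is positive by (21). So $I_n>0$ for large $n$.

*An expansion for Cases 2 and 3.* Put $\mu=L\sqrt n\,h(\theta)$ and $\Pi=LH(\theta)'$. Since $H(\theta)'L\to I_r$ with both factors bounded,

$$
|\mu|\asymp t,\qquad\operatorname{tr}\Pi\to r,\qquad\Pi\mu=\mu+o(t).
$$

Moreover $Y-\mu=LU+\rho$. Thus $|Y-\mu|\le CN$ and $Y-\mu-\Pi\xi\to_p0$.

Let $d=\mu'W\mu\asymp t^2$, $w=w_n(d)$ and $u=u_n(d)$. Then

$$
C^{-1}t^{-2-s}\le w\le C\min(t^{-2},\ \ell\,t^{-2-s}).\tag{22}
$$

For $x>r-2$, differentiation gives

$$
2x\,w_n'(x)=-w_n(x)\big[2+s(1-u_n(x))\big].\tag{23}
$$

Consequently $|w_n^{(j)}(x)|\le Cw\,d^{-j}$ for $j=0,1,2$ and $x\asymp d$.

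Let $\mathcal G=\{N\le\varepsilon t\}$, with $\varepsilon$ small and fixed. On $\mathcal G$ we have $|Y-\mu|\le|\mu|/2$, while $|\hat V_n-V|$ and $|\Delta|$ are $o(1)$. Consider $f(y,S)=w_n(y'S^{-1}y)y$, with $y$ between $\mu$ and $Y$ and $S$ between $V$ and $\hat V_n$. In this range $y'S^{-1}y\asymp d$, and so

$$
|f|+|\partial_Sf|\le Cwt,\qquad|\partial_yf|\le Cw,\qquad|\partial_y^2f|\le Cw/t.
$$

Let $\dot f=\partial_yf(\mu,V)=wI_k+2w_n'(d)\mu\mu'W$. Taylor's theorem and (19) give, on $\mathcal G$,

$$
\frac{\hat\omega}{\omega}f(Y,\hat V_n)=w\mu+\dot f(Y-\mu)+O\Big(w\Big[\frac{N^2}{t}+tn^{-\nu}N\Big]\Big).
$$

Since $t\to\infty$ and $tn^{-\nu}\to0$, this can be written

$$
\frac{\hat\omega}{\omega}f(Y,\hat V_n)=w\mu+\dot f\,\Pi\xi+w\zeta,\qquad|\zeta|1_{\mathcal G}\le CN,\qquad\zeta1_{\mathcal G}\to_p0.\tag{24}
$$

In particular $E|\xi||\zeta|1_{\mathcal G}\to0$. Finally, by (3) and $t\le4n^\kappa$,

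$$
|E\xi1_{\mathcal G}|\le|E\xi|+EN1_{\mathcal G^c}\le C\ell n^{-1/2}+Ct^{1-q}=o(1/t).\tag{25}
$$

*Case 2.* On $\mathcal G$ we have $\sqrt n|h(\hat\theta_n)|\le t+C\varepsilon t\le\tau$. So $\chi_n=1$, and (24) is an expansion of $F_1/\omega$. Using (25), then $E\xi\xi'1_{\mathcal G}-V\to0$, and then (23),

$$
\omega^{-1}E\xi'WF_11_{\mathcal G}=\operatorname{tr}(\dot f\,\Pi)+o(w)=w\big[r-2-s(1-u)+o(1)\big].
$$

Since $\omega\le1$ and $wd=(r-2)u$,

$$
\omega^{-1}EF_1'WF_11_{\mathcal G}\le w^2d+O(w^2t)=w\big[(r-2)u+o(1)\big].
$$

By (20), $\mathcal G^c$ contributes $O(t^{1-q})$ to $I_n/\omega$. This is $o(w)$, by (22) and $s<q-3$. Hence

$$
I_n/\omega\ge w\Big[2(r-2-s)(1-u)+\tfrac12(r-2)u-o(1)\Big].
$$

As $s<r-2$ and $0\le u\le1$, we get $I_n>0$ for large $n$.

*Case 3.* The nonrandom number $\bar\chi=(2-t/\tau)_1$ satisfies $|\chi_n-\bar\chi|\le CN/\tau$. So (24) gives $F_1/\omega=\bar\chi w\mu+O(wN)$ on $\mathcal G$. By (25), (20), (22) and (19),

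$$
|I_n|\le C\omega\,(w+w^2t^2+t^{1-q})\le C\ell^2n^{-\kappa(s+2)}\langle\theta\rangle^{-2}.
$$

This is $o(p_n)$ by (13).

*Case 4.* If $F_1\ne0$ then $\sqrt n|h(\hat\theta_n)|<2\tau$. This forces $|U|>2\tau$, and hence $N>\varepsilon\tau$ for a fixed $\varepsilon>0$. By (20), (19) and (13),

$$
|I_n|\le C\ell n^{-\kappa(q-1)}\langle\theta\rangle^{-2}=o(p_n).\qquad∎
$$

**Proof of Theorem 1:** If no $n_0$ existed, there would be a sequence along which (7) fails at every term. By (14) and Lemmas 1 and 2, the risk reduction along that sequence is at least $\frac32p_n-o(p_n)$. This contradiction proves (7).

For (8), write

$$
\sqrt n(\hat\theta_n^\circ-\hat\theta_n^*)=\big[1-\hat\omega\chi_nu_n(D_n)\big]\Big(\frac{r-2}{D_n}\Big)_1Y-F_2.
$$

Along a local sequence, $\hat\theta_n$, $Y$, $D_n$ and $\sqrt n\,h(\hat\theta_n)$ are $O_p(1)$. The bracket is therefore $o_p(1)$, and $|F_2|\le n^{-1/2}$. Only this tightness was used, and it also holds under Hansen's assumptions.

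For (9), Assumption 2.1 gives $R_n(\hat\theta_n,P)\to k$. We are in Case 1 of Lemma 2, with $h_0=H(\theta_0)'\delta$ and $\omega_0=1$. By uniform integrability and $|F_2|\le n^{-1/2}$, the risk reduction converges to $E[2\operatorname{div}f_0-f_0'V_0^{-1}f_0]$. By (21) this equals $Eg(D_0)>0$. ∎

**Proof of Theorem 2:** Write $\hat\theta_n=\theta+Z/\sqrt n$ and $F=\sqrt n(\hat\theta_n-\hat\theta_n^*)$. Then

$$
R_n(\hat\theta_n^*,P)-k=-2EZ'F+E|F|^2.
$$

Fix $Z$. For $y\in\mathcal N$, expanding $|\hat\theta_n-\tilde\theta_n|^2\le|\hat\theta_n-y|^2$ gives

$$
0\le|\theta-\tilde\theta_n|^2-d_0^2\le2n^{-1/2}Z'(\tilde\theta_n-y).
$$

So $\tilde\theta_n$ is bounded, its cluster points lie in $\mathcal N$, and $Z'\tilde\theta_n\ge Z'y$. Hence $Z'\tilde\theta_n\to\max_{\mathcal N}Z'y$. For large $n$ we have $\sqrt nF=(r-2)(\hat\theta_n-\tilde\theta_n)/|\hat\theta_n-\tilde\theta_n|^2$, and so

$$
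\sqrt n\,Z'F\to\frac{r-2}{d_0^2}\Big(Z'\theta-\max_{y\in\mathcal N}Z'y\Big).
$$

If $|Z|\le d_0\sqrt n/2$, then $|\sqrt nF|\le2(r-2)/d_0$. Otherwise $|\sqrt nF|\le\sqrt{n(r-2)}\le C|Z|$. Thus $\sqrt nE|F|^2\to0$, and dominated convergence yields (10).

If $\mathcal N$ contains $y_1\ne y_2$, then $E\max_{\mathcal N}Z'y\ge\frac12E|Z'(y_1-y_2)|>0$. Suppose instead that every $\theta$ has a unique nearest point. The Bunt–Motzkin theorem states that a closed subset of $\mathbb R^k$ with this property is convex (Schneider, 2014, Section 1.2). By the rank condition, $\Theta_0$ is a $C^1$ manifold without boundary. Being convex, it has the dimension of its affine hull, so it is open in that hull. It is also closed, and therefore equals the hull. ∎

**Proof of Theorem 3:** Let $\vartheta=\theta+b$ be the mean of $\hat\theta_n$. Put

$$
\Gamma=\bar\theta_n-\hat\theta_n,\qquad m(\vartheta)=E_\vartheta\Gamma,\qquad S(\vartheta)=E_\vartheta|\Gamma|^2.
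$$

The assumed risk bound makes $S$ finite and locally bounded on the range considered. So $m$ is smooth, $|m|^2\le S$, and $E_\vartheta\Gamma'(\hat\theta_n-\vartheta)=n^{-1}\operatorname{div}m(\vartheta)$.

Let $\psi$ be Lipschitz, and let $J$ be a nonnegative Lipschitz function of compact support. Suppose that for almost every $\vartheta$ in the support of $J$, the pair $b=\nabla\psi(\vartheta)/n$, $\theta=\vartheta-b$ belongs to the model. The risk bound at this pair reads

$$
S+\frac2n\big(\operatorname{div}m+\nabla\psi'm\big)\le0.
$$

Multiply by $e^\psi J^2$ and integrate by parts to obtain $\int e^\psi J^2S\le\frac4n\int e^\psi J|\nabla J||m|$. By the Cauchy–Schwarz inequality,

$$
\int e^\psi J^2S\le\frac{16}{n^2}\int e^\psi|\nabla J|^2.\tag{26}
$$

For part 2, take $\psi=-\beta|\vartheta|$ and $J=(R+1-|\vartheta|)_1$. The right side of (26) vanishes as $R\to\infty$. So $S=0$ almost everywhere, and $\Gamma=0$ almost surely.

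For part 1, choose $\sigma\in(0,1)$ and $0<2\varepsilon<R<R'<R_0$ such that

$$
\gamma=\sigma\big(A(R)-A(2\varepsilon)\big)>(r-2)/2.
$$

Take $\psi=-\sigma\ell A(|\vartheta|)$. Let $J$ equal one for $|\vartheta|\le R$ and zero for $|\vartheta|\ge R'$. Then $|b|=\sigma a(|\vartheta|)\ell/n$. Since $\log a$ is Lipschitz and $\sigma<1$, the pairs $(\theta,b)$ belong to the model for large $n$. Now (26) gives

$$
\int_{|\vartheta|\le2\varepsilon}S\le Cn^{-2-\gamma}.
$$

Apply Jensen's inequality to the Gaussian likelihood ratio. It shows that $S(\vartheta)$ is at most $e^{1/2}$ times the average of $S$ over the ball of radius $n^{-1/2}$ about $\vartheta$. As $\theta_0$ ranges over $\Theta_0$, a given point lies in the ball about $\theta_0+n^{-1/2}\delta$ only for a set of $\theta_0$ of measure $O(n^{-(k-r)/2})$. Therefore, for large $n$,

$$
\int_{\theta_0\in\Theta_0,\,|\theta_0|\le\varepsilon}nS(\theta_0+n^{-1/2}\delta)\,d\theta_0\le Cn^{1+r/2}\int_{|\vartheta|\le2\varepsilon}S\le Cn^{(r-2)/2-\gamma}\to0.
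$$

When $r=k$, the integral over $\Theta_0$ means evaluation at zero. Fatou's lemma gives $\liminf nS=0$ for almost every $\theta_0$. Along a subsequence with $nS\to0$ the risk tends to $k$, and by hypothesis it does not exceed $k$ for large $n$. ∎

**Proof of Theorem 4:** Write $\eta=\eta_n$. Since $Q_n(\hat\theta_n)\le Q_n(\theta)$,

$$
c_0|\Delta|^2\le Q(\hat\theta_n)-Q(\theta)\le\eta|\Delta|,
$$

so $|\Delta|\le C\eta$. Also $M\ge2c_0I_k$. When $\eta$ is below a small constant $\varepsilon$, $\hat\theta_n$ is interior, and its first-order condition gives

$$
|\Delta+M^{-1}\nabla Q_n(\theta)|\le C\eta^2.
$$

The same bound holds when $\eta>\varepsilon$, since the left side is at most $C\eta$. This yields the limit law and moment bound in Assumption 2.1, and $E\Delta=O(1/n)$. As $\theta$ is bounded, (3) follows.

It remains to define $L$ and verify Assumption 2.3. Set $L=0$ unless $|h(\theta)|$ is below a small constant. Otherwise let $\theta^\dagger$ minimize $Q$ on $B\cap\Theta_0$. By compactness and Assumption 4.2, $|\theta^\dagger-\theta|\to0$ uniformly as $h(\theta)\to0$. Comparing $Q_n$ at $\tilde\theta_n$ and $\theta^\dagger$,

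$$
c_0|\tilde\theta_n-\theta|^2\le C|\theta^\dagger-\theta|^2+\eta|\tilde\theta_n-\theta^\dagger|,
$$

so $|\tilde\theta_n-\theta|\le C(\eta+|\theta^\dagger-\theta|)$.

Suppose $\eta\le\varepsilon$. Then $\theta$, $\theta^\dagger$, $\hat\theta_n$ and $\tilde\theta_n$ lie in a small ball inside $B$, on which $H$ has rank $r$. Let $\bar M$ and $\bar H$ be the averages of $\nabla^2Q_n$ and $H$ over the segment from $\tilde\theta_n$ to $\hat\theta_n$. The Lagrange condition puts $\bar M(\hat\theta_n-\tilde\theta_n)$ in the range of $H(\tilde\theta_n)$, and $h(\hat\theta_n)=\bar H'(\hat\theta_n-\tilde\theta_n)$. Hence

$$
\hat\theta_n-\tilde\theta_n=\hat Lh(\hat\theta_n),\qquad\hat L=\bar M^{-1}H(\tilde\theta_n)\big(\bar H'\bar M^{-1}H(\tilde\theta_n)\big)^{-1}.
$$

Define $L$ by the same formula with $Q,\theta,\theta^\dagger$ in place of $Q_n,\hat\theta_n,\tilde\theta_n$. Then $L$ is bounded, $\theta-\theta^\dagger=Lh(\theta)$, and $H(\theta)'L\to I_r$ as $h(\theta)\to0$.

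The Lipschitz conditions give $|\hat L-L|\le C(\eta+|\tilde\theta_n-\theta^\dagger|)$. Substitute this bound into

$$
\tilde\theta_n-\theta^\dagger=\Delta-\hat L\big(h(\hat\theta_n)-h(\theta)\big)-(\hat L-L)h(\theta).
$$

For small $|h(\theta)|$ we obtain $|\tilde\theta_n-\theta^\dagger|\le C\eta$, and so $|\hat L-L|\le C\eta$. Thus on $\{\eta\le\varepsilon\}$,

$$
|\rho|=\sqrt n\,|(\hat L-L)h(\hat\theta_n)|\le C\sqrt n\,\eta\,(|h(\theta)|+\eta).
$$

On $\{\eta>\varepsilon\}$ we have $|\rho|\le C\sqrt n(1+\eta)\le C\sqrt n\,\eta$. Therefore $\rho\to_p0$ and $E|\rho|^q=O(1)$ whenever $h(\theta)\to0$. ∎

**Proof of Theorem 5:** Take $q=4$ and $\nu=1/2$. Least squares is unbiased, so Assumption 3 holds with the $a$ in (6). The matrices $V$ and $V^{-1}$ are bounded. Lyapunov's theorem gives the limit law, and the Marcinkiewicz–Zygmund inequality gives $E|\xi|^8=O(1)$.

With residuals $\hat e_i=e_i-x_i'\Delta$,

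$$
\frac1n\sum x_ix_i'(\hat e_i^2-Ee_i^2)=\frac1n\sum x_ix_i'(e_i^2-Ee_i^2)+O\Big(|\Delta|\,\frac1n\sum|e_i|+|\Delta|^2\Big).
$$

Each term has $L^4$ norm $O(n^{-1/2})$, by the Marcinkiewicz–Zygmund and Hölder inequalities. This is Assumption 2.2.

Finally, $L(x)=M_n^{-1}H(x)(H(x)'M_n^{-1}H(x))^{-1}$ is bounded and Lipschitz, and $H(x)'L(x)=I_r$. With $L=L(\theta)$,

$$
|\rho|=\sqrt n\,\big|(L(\hat\theta_n)-L)h(\hat\theta_n)\big|\le C|\xi|\big(|h(\theta)|+\min(1,|\Delta|)\big).
$$

This gives Assumption 2.3. ∎
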